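# Robust Subspace Tracking with a Constant Fraction of Outliers in Every Frame

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust subspace tracking (ST) asks for a changing $r$-dimensional subspace of $\mathbb R^n$, given data vectors corrupted by outliers. Existing guarantees let only an $O(1/r)$ fraction of each vector be corrupted, and they need the outliers to be large. We show that a previous subspace estimate removes both restrictions. Let $q^2$ bound the energy of that estimate on the corrupted coordinates of any one vector. Let $b$ bound the fraction of time for which any one coordinate is corrupted, and let $\tau$ bound the tangent of the angle through which the subspace moves. If
$$b+q^2+2q\tau<1/2,$$
then the subspace can be tracked to any accuracy, with delay $O(r\log n)$ and in time $\tilde O(nr^2)$ per vector. Outlier values are arbitrary, and the subspaces need not be random or generic. The condition permits a constant fraction of outliers in every row and every column, at ranks up to order $n$.

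The tracker is built on a deterministic guarantee for robust PCA with a reference subspace. For that problem recovery is impossible when $b+q^2>1/2$, so our threshold is exact in the limit of slow change. Without a reference, the same outlier level is intractable under the planted clique conjecture.

## I. Introduction

Robust PCA (RPCA) splits a data matrix into a rank-$r$ part and a sparse part [2], [3]. Without a random model for the outlier locations, the standard guarantees allow a fraction $O(1/r)$ of outliers in each row and each column [4], [5]. In robust ST the columns, or frames, arrive one at a time, and their subspace changes slowly. The tracker thus has a rough estimate of the subspace it is looking for. A central question of the ReProCS line of work [1], [6], [7] is how much robustness this estimate buys.

Narayanamurthy and Vaswani [1] showed that it raises the tolerance per *row* to a constant. Their algorithm, NORST, finds the outlier support of each frame by compressive sensing and then applies PCA. The first step needs every outlier to exceed a threshold, and it keeps the tolerance per *column* at $O(1/r)$. As noted in [1], the total fraction of outliers is then no larger than for static RPCA.

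*Contributions.* (1) We solve RPCA with a reference subspace, in polynomial time, under one deterministic inequality (Theorem 2.2). The inequality does not involve rank, incoherence, condition number or outlier magnitudes. (2) We deduce a tracker that tolerates a constant total fraction of outliers, under the coefficient model of [1] (Theorem 3.3). (3) We show that the threshold is exact for slow change (Theorem 2.3), and that the reference is computationally necessary (Proposition 3.5).

The table treats the incoherence parameter and the condition number as constants.

| | NORST [1] | This work |
|---|---|---|
| Outlier fraction per frame | $O(1/r)$ | constant (see Sec. V) |
| Outlier fraction per coordinate | small constant | below $1/2-q^2-2q\tau$ |
| Outlier magnitudes | bounded below | arbitrary |
| Delay to accuracy $\varepsilon$ | $r\log n\log(1/\varepsilon)$ | $r\log n$ |
| Time per frame | $\tilde O(nr)$ | $\tilde O(nr^2)$ |

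*Organization.* Sec. II treats one mini-batch and Sec. III treats tracking. Related work is discussed in Sec. IV, and Sec. V gives outlier models that meet our condition. The main proofs are in Sec. VI. We conclude in Sec. VII.

### A. Notation

We mostly follow [1]. A prime denotes transpose, $\|\cdot\|$ is the Euclidean or spectral norm, and $\langle\cdot,\cdot\rangle$ is the trace inner product. A basis matrix has orthonormal columns. We write $\mathrm{SE}(P_1,P_2)=\|(I-P_1P_1')P_2\|$, which is a metric on subspaces of equal dimension. The matrix $I_{\mathcal T}$ consists of the columns of $I$ indexed by $\mathcal T$. The matrix $H_\Omega$ equals $H$ on the set of entries $\Omega$ and is zero elsewhere.

The letters $C,c$ denote positive constants that may change between uses. Unless stated otherwise, they depend only on the parameters $q,b,\Delta$ introduced below. Running times count real arithmetic operations, with cubic cost for a symmetric eigendecomposition.

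### B. Why a reference subspace helps

Sec. III-E of [1] argues that a mini-batch cannot be recovered jointly when rows are heavily corrupted. After the reference is projected out, the outlier matrix may have smaller rank than the remaining signal, so rank cannot separate the two.

We keep the component that this projection discards. Let $\Pi$ project onto the reference. Slow change says that the true data matrix $L$ obeys
$$L'(I-\Pi)L\preceq\tau^2L'\Pi L.$$
We use this inequality in place of the rank constraint. It is quadratic in $L$, and it leads to a uniqueness proof made of quadratic inequalities. The algorithm maintains a mean and a covariance for the unknown matrix. It repeatedly builds a quadratic test that separates this pair from the truth. It never commits to an outlier support, which is why no lower bound on magnitudes is needed.

## II. Robust PCA with a Reference Subspace

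### A. Problem setting

We observe
$$Y=L+X+V\in\mathbb R^{n\times\alpha}.$$
The outlier matrix $X$ vanishes outside an unknown set $\Omega$, and $V$ is arbitrary noise. Let $\mathcal T_t=\{i:(i,t)\in\Omega\}$ and $\mathcal S_i=\{t:(i,t)\in\Omega\}$. Let $P$ and $Q$ be basis matrices for the column and row spaces of $L$. We are given a reference basis matrix $\hat P$ with at most $\alpha$ columns, and numbers $q,b,\Delta\in(0,1)$. Put $\tau=\Delta/\sqrt{1-\Delta^2}$.

**Assumption 2.1.**

1. $\|I_{\mathcal T_t}'\hat P\|\le q$ for every column $t$.
2. $\|I_{\mathcal S_i}'Q\|^2\le b$ for every row $i$.
3. $\mathrm{SE}(\hat P,P)\le\Delta$.

The first two items concern only the supports that actually occur. They do not ask for a restricted isometry over all sets of a given size. For well-spread subspaces, $q^2$ and $b$ are close to the outlier fractions per column and per row.

### B. Algorithm and guarantee

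**Theorem 2.2.** *Suppose that Assumption 2.1 holds and*
$$\theta:=b+q^2+2q\tau<\tfrac12.\tag{1}$$
*For any $\delta>0$, Algorithm 1 deterministically returns $\hat L$ with*
$$\|\hat L-L\|_F\le2\delta+C\|V\|_F.$$
*It runs in time polynomial in $n$, $\alpha$ and $\Lambda_0:=\log(n\alpha(2+\|Y\|_F/\delta))$. A randomized implementation has the same guarantee with probability at least $1-n^{-11}$. It uses time $Cn\alpha^3\Lambda_0^5$ and memory $O(n\alpha+\alpha^2)$.*

To describe the algorithm, set
$$\gamma=1-2\theta,\qquad\kappa=\tau/q,\qquad k=1+\kappa,\qquad\eta=\gamma/(8k^2),\qquad\Pi=\hat P\hat P',$$
$$J=\frac{(I-\Pi)-\tau^2\Pi}{q\tau}-\frac\gamma4I,\qquad W(H)=\kappa\Pi H,\qquad U(H)=H+W(H).$$
Two more constants, $\omega\ge1$ and $\sigma\in(0,1/2]$, are fixed in Lemma 6.2.

**Subroutine Test$(M,\mathcal C)$.** The input is a matrix $M$ and a positive semidefinite operator $\mathcal C$ on $\mathbb R^{n\times\alpha}$. Let $F$ be a zero-mean random matrix with covariance $\mathcal C$. Only its second moments are used.

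1. For each entry $(i,t)$, put
$$e=(M-Y)_{it},\quad c_{hh}=\mathbb EF_{it}^2,\quad c_{hu}=\mathbb E[F_{it}U(F)_{it}],\quad c_{uu}=\mathbb EU(F)_{it}^2,$$
and $D=e^2+c_{hh}+\eta c_{uu}$. For a matrix variable $H$, write $h=H_{it}$ and $u=U(H)_{it}$. With the convention $0/0=0$, define
$$p_{it}(H)=\Big(u-\frac{c_{hu}}D(h-e)\Big)^2+c_{uu}\Big(1+\frac eD(h-e)\Big)^2.\tag{2}$$
2. Let $Z$ be the projector onto the positive eigenspace of the $\alpha\times\alpha$ matrix $S=M'JM+\mathbb E[F'JF]$.
3. With $p=\sum_{i,t}p_{it}$, define
$$\Phi_1(H)=\|U(H)\|_F^2+\|W(H)\|_F^2-2p(H),\qquad\Phi_2(H)=\operatorname{tr}\big(Z(M-H)'J(M-H)\big).$$
4. Expand $\Phi=(\Phi_1+\Phi_2)/\omega$ as $\Phi(H)=\Phi(0)-2\langle G,H\rangle+\langle H,\mathcal BH\rangle$, with $\mathcal B$ self-adjoint. Return $(G,\mathcal B)$.

**Algorithm 1.** If $Y=0$, return $0$. Otherwise decrease $\delta$, if needed, so that $\delta\le\|Y\|_F$. Set
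$$\zeta=\frac{\delta^2}{n\alpha},\qquad K=\Big\lceil\frac2{\sigma^2}\log\frac{36\|Y\|_F^2}\zeta\Big\rceil,\qquad M=0.$$
Repeat the following two steps $K$ times, and return $\hat L=M$.

1. For $m=1,\dots,K$, compute $\mathcal C_m=\zeta\exp(-\sigma\sum_{l<m}\mathcal B_l)$ and $(G_m,\mathcal B_m)=\mathrm{Test}(M,\mathcal C_m)$.
2. Let $\bar G=\frac1K\sum_mG_m$. Replace $M$ by the projection of $M-\sigma\bar G$ onto the ball $\{\|M\|_F\le3\|Y\|_F\}$.

### C. The threshold is exact for slow change

**Theorem 2.3.** *Let $q,b,\Delta\in(0,1)$ with $b+q^2>1/2$. There exist $Y$ and $\hat P$ with two decompositions $Y=L+X=\tilde L+\tilde X$ that both satisfy Assumption 2.1, where $L\ne\tilde L$ have the same rank.*

The proof is in Appendix B. The sufficient and necessary conditions differ only by the term $2q\tau$. They meet along the whole line $b+q^2=1/2$ as $\Delta\to0$. They also meet at every fixed $\Delta<1$ as $q\to0$.

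## III. Robust Subspace Tracking

### A. Problem setting and assumptions

At times $t=1,\dots,d$ we observe
$$y_t=\ell_t+x_t+v_t,\qquad\ell_t=P_{(t)}a_t,\qquad\operatorname{supp}(x_t)\subseteq\mathcal T_t.$$
The $n\times r$ basis matrix $P_{(t)}$ equals $P_j$ on segment $j$, which is the interval $[t_j,t_{j+1})$. Here $t_0=1$, the last segment ends at $d$, and the change times are unknown. The initial estimate is an $n\times r$ basis matrix, denoted $P_{-1}$. Put $\mathrm{SE}_j=\mathrm{SE}(P_{j-1},P_j)$. We divide time into consecutive *windows* of $\alpha$ frames.

**Assumption 3.1** (Statistical right incoherence [1]). The $a_t$ are independent, with $\mathbb E[a_ta_t']=\Lambda\succ0$ and $\|a_t\|^2\le\mu r\lambda^+$. Here $\lambda^\pm$ are the extreme eigenvalues of $\Lambda$, and $f=\lambda^+/\lambda^-$. The sets $\mathcal T_t$ are fixed, or jointly independent of the coefficients.

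**Assumption 3.2** (Outliers and subspace change). For each $j\ge0$ and each $t$ in segment $j$,
$$\mathrm{SE}_j\le\Delta,\qquad\|I_{\mathcal T_t}'P_{j-1}\|\le q,\qquad\|I_{\mathcal T_t}'P_j\|\le q.$$
In every window, each coordinate belongs to at most $b\alpha$ of the sets $\mathcal T_t$.

The values of $x_t$ and $v_t$ may be chosen by an adversary who sees all the data.

### B. The tracker

Fix $c_0>0$ small enough that $(q+c_0,b+c_0,\Delta+c_0)\in(0,1)^3$ still satisfies (1). All calls below use these enlarged parameters and the accuracy $\delta=c\varepsilon\sqrt{\lambda^-}$. Any smaller $\delta$ also works, so a lower bound on $\lambda^-$ is enough.

**Algorithm 2.** Start with the reference $\hat P=P_{-1}$.

1. When $y_t$ arrives, output $\hat P_{(t)}=\hat P$. Also output $\hat\ell_t$, computed by the single-frame version of Algorithm 1 (Corollary 6.4).
2. At the end of window $m$, run Algorithm 1 on that window with reference $\hat P$. Let $\tilde P_m$ contain the top $r$ left singular vectors of the result.
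3. If $m\ge2$ and $\mathrm{SE}(\tilde P_m,\tilde P_{m-1})\le2\varepsilon/3$, *accept*. That is, raise an alarm if $\mathrm{SE}(\tilde P_m,\hat P)>2\varepsilon$, and in either case set $\hat P=\tilde P_m$.

Step 3 protects the reference from windows that straddle a change.

### C. Guarantees

**Theorem 3.3.** *Suppose that (1) and Assumptions 3.1 and 3.2 hold. Suppose also that*
$$\alpha\ge C\mu fr\log n,\qquad t_{j+1}-t_j\ge3\alpha,\qquad0<\varepsilon\le c,\qquad\max_t\|v_t\|\le c\,\varepsilon\sqrt{\lambda^-}.$$
*Then the following hold for all $j$ and $t$, with probability at least $1-dn^{-10}$.*

1. *The subspace error satisfies*
$$\mathrm{SE}(\hat P_{(t)},P_{(t)})\le\begin{cases}\varepsilon+\mathrm{SE}_j,&t\in[t_j,t_j+3\alpha),\\ \varepsilon,&t\in[t_j+3\alpha,t_{j+1}).\end{cases}$$
2. *$\|\hat\ell_t-\ell_t\|\le C\,\mathrm{SE}(\hat P_{(t)},P_{(t)})\|\ell_t\|+\varepsilon\sqrt{\lambda^-}$.*
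3. *Segment $j$ contains at most one alarm, and any alarm comes before time $t_j+3\alpha$. There is one if $\mathrm{SE}_j>4\varepsilon$.*

*The time per frame is $\tilde O(n\alpha^2)$, where $\tilde O$ hides the logarithms of Theorem 2.2.*

When $v_t=0$, the accuracy $\varepsilon$ can be arbitrarily small, and the delay does not depend on it.

**Remark 3.4** (Comparison with [1]). The constants used in [1] give $q^2=0.001$ and $\Delta=0.8$. Its initial estimate satisfies our assumptions with the separate pair $(q,\Delta)=(0.29,0.25)$. Algorithm 2 may use that pair until its first acceptance, with no change in the proof. Both pairs satisfy (1) for every $b\le1/4$. So the noiseless setting of [1] is covered, without any of its conditions on outlier magnitudes.

With dense noise the two results are not comparable. We allow adversarial $v_t$ but bound its norm. In [1], $v_t$ is random with effective dimension $O(r)$, and its norm may be larger by a factor of order $\sqrt r$.

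### D. The reference is computationally necessary

We use the planted clique conjecture in the following form. Draw a random graph on $2N$ vertices with edge probability $1/10$. Select each vertex independently with probability $N^{-2/3}$, and join all selected pairs. The conjecture is that every polynomial-time algorithm finds the selected set with probability $o(1)$.

**Proposition 3.5.** *Assume this conjecture. Consider noiseless instances with one segment and $d=3\alpha\le n$ that satisfy the hypotheses of Theorem 3.3 with $q^2=b=0.11$ and $\mu,f=O(1)$, except that no initial estimate is given. No polynomial-time algorithm reaches subspace error $1/(3n)$ with probability $2/3$ on all of them. This remains true for $O(1)$-incoherent subspaces.*

These values of $q$ and $b$ satisfy (1) with $\Delta=1/3$. So a tracker can handle outlier levels that an efficient static method cannot. The proof, in Appendix B, adapts an argument of Chen [9].

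## IV. Related Work

For deterministic outlier locations, the convex and nonconvex guarantees in [4], [5] allow row and column fractions of order $1/(\mu r)$. A constant fraction is allowed in [2], but the locations must be uniformly random over the whole matrix and $L$ must satisfy a joint incoherence condition. Chen [9] showed that joint incoherence cannot be dropped in polynomial time, assuming planted clique is hard. Random subspaces meet a related barrier. Finding or ruling out a vector of constant sparsity in such a subspace appears hard once $r\gg\sqrt n$ [12], [13]. Our results show that a reference of constant accuracy gets past both obstacles.

The ReProCS guarantees [1], [6], [7] rest on exact support recovery in each frame. Modified-PCP [8] also uses prior subspace knowledge, and its analysis assumes random supports. We take the tracking problem and its coefficient model from [1]. Our $q$ and $b$ are modeled on the two parameters in its theorem on PCA in data-dependent noise.

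The angle between the outlier support and the tangent space of $L$ is a classical quantity [2], [3]. There it is one of several ingredients of a dual certificate. Row and column energies like those in Assumption 2.1 appear in deterministic matrix completion [10] and in panel data with general treatment patterns [11]. In both settings the affected locations are known.

Our algorithm draws on established techniques. Turning a uniqueness proof into an algorithm on moments is the approach of sum-of-squares robust estimation, as in [16]. Matrix multiplicative weights and the sketching of matrix exponentials are developed in [14], and were used for robust mean estimation in [15]. To our knowledge, the quadratic form in Lemma 6.1, the test (2) and the resulting guarantees are new.

## V. Extensions: Constant Outlier Fractions

Recall that $P$ is $\mu$-incoherent if each of its rows has squared norm at most $\mu r/n$. We use two standard facts.

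- **Matrix Bernstein** [17]. Let $A_l$ be independent, zero-mean, symmetric $r\times r$ matrices with $\|A_l\|\le R$ and $\|\sum\mathbb EA_l^2\|\le s^2$. Then $\Pr(\|\sum A_l\|\ge u)\le2r\exp(-u^2/(2s^2+2Ru/3))$.
- **Gaussian singular values** [18]. Let $A$ be an $N\times r$ standard Gaussian matrix. Each of $\|A\|\le\sqrt N+\sqrt r+u$ and $\sigma_r(A)\ge\sqrt N-\sqrt r-u$ fails with probability at most $e^{-u^2/2}$.

**Corollary 5.1.** *Fix $\rho<q^2$, and let $c$ depend also on $\rho$. The two energy bounds in Assumption 3.2 hold with probability at least $1-dn^{-10}$ in each of the following cases, where $j$ ranges over $j\ge-1$.*

1. *The $P_j$ are any $\mu$-incoherent matrices with $\mu r\log n\le cn$. Each $\mathcal T_t$ includes coordinates independently, with probabilities at most $\rho$. Dependence across time is arbitrary.*
2. *The $\mathcal T_t$ are any fixed sets of size at most $\rho n$. Each $P_j$ spans a uniformly distributed subspace, with arbitrary dependence across $j$, and $r+\log n\le cn$.*

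*Proof.* In case 1, $P_j'I_{\mathcal T_t}I_{\mathcal T_t}'P_j$ has mean at most $\rho I$. Apply Bernstein with $R=s^2=\mu r/n$ and $u=q^2-\rho$. In case 2, represent the subspace as the span of a Gaussian matrix $A$. Then
$$\|I_{\mathcal T_t}'P_j\|\le\frac{\|I_{\mathcal T_t}'A\|}{\sigma_r(A)}\le\frac{\sqrt{\rho n}+\sqrt r+u}{\sqrt n-\sqrt r-u}\le q,\qquad u=5\sqrt{\log n}.$$
In both cases, finish with a union bound over the $2d$ bounds. ∎

For example, (1) allows about 10% of every frame and 20% of the history of every coordinate to be corrupted, with subspace changes of size $1/4$.

For Gaussian data, the locations can be adversarial as well.

**Corollary 5.2.** *For each $\Delta<1$ there is $\rho>0$ with the following property. Let each $P_j$, $j\ge-1$, span a uniformly distributed subspace, with $\mathrm{SE}_j\le\Delta$. Let the $a_t$ be independent $\mathcal N(0,\Lambda)$ vectors, and let $r\le\rho\min(n,\alpha)$. An adversary who sees all the data corrupts at most a fraction $\rho$ of every column and of every row of each window. Keep the conditions of Theorem 3.3 on segment lengths, $\varepsilon$ and $v_t$. Then its conclusions hold with probability at least $1-4d(e^{-\rho n}+e^{-\rho\alpha})-dn^{-11}$.*

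Thus the rank may be linear in $n$, and the delay is $O(r+\log d)$.

*Proof.* Let $A$ be an $N\times r$ Gaussian matrix with $r\le\rho N$. There are at most $e^{\rho N\log(e/\rho)}$ sets of $\lfloor\rho N\rfloor$ rows. So, with probability at least $1-2e^{-\rho N}$,
$$\sigma_r(A)\ge(1-3\sqrt\rho)\sqrt N,\qquad\max_{|\mathcal T|\le\rho N}\|I_{\mathcal T}'A\|\le\Big(2\sqrt\rho+\sqrt{2\rho\log(e^2/\rho)}\Big)\sqrt N.$$
The ratio of the second bound to the first tends to zero with $\rho$. Apply this to each subspace and to the whitened coefficients of each window. For small $\rho$ we obtain Assumption 3.2 and the event (8) below, for all admissible supports at once, with $q,b$ satisfying (1). The proof of Theorem 3.3 uses the distribution of the $a_t$ only through (8). ∎

## VI. Proof of Correctness

### A. Main lemmas

The lemmas are stated under the hypotheses of Theorem 2.2. Let $\Gamma=QQ'$ and $\Gamma_\perp=I-\Gamma$. Define the quadratic form $\Psi=\Psi_1+\Psi_2$ by
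$$\Psi_1(H)=\|U(H)\|_F^2-2\|U(H)_\Omega\|_F^2-\|W(H)\|_F^2,\qquad\Psi_2(H)=\operatorname{tr}(\Gamma_\perp H'JH).$$
It depends on the unknown $\Omega$ and $\Gamma$, and is used only in the analysis.

**Lemma 6.1** (Coercivity). *For every $H$, $\Psi(H)\ge\frac{3\gamma}4\|H\|_F^2$.*

**Lemma 6.2** (Separation). *There are $\omega$ and $\sigma$, depending only on $q,b,\Delta$, such that the following holds for all $M$ and $\mathcal C$. Put $H_*=M-L$. The output of Test satisfies $\|\mathcal B\|\le1$ and*
$$2\langle G,H_*\rangle\ge\langle H_*,\mathcal BH_*\rangle-\operatorname{tr}(\mathcal{BC})+2\sigma\big(\|H_*\|_F^2+\operatorname{tr}\mathcal C+\|G\|_F^2\big)-\|V\|_F^2.\tag{3}$$

**Lemma 6.3** (Contraction). *Suppose that $\|H_*\|_F\le6\|Y\|_F$ at the start of a round of Algorithm 1. Suppose that every call in the round satisfies $\|\mathcal B_m\|\le1$ and (3), with $2\sigma$ weakened to $\sigma$. Then*
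$$\|H_*-\sigma\bar G\|_F^2\le(1-\sigma^2/2)\|H_*\|_F^2+\sigma\|V\|_F^2+\sigma^2\delta^2/2.$$

### B. Proof of Lemma 6.1

Put
$$y=\|\Pi H\|_F,\qquad x=\|(I-\Pi)H\Gamma\|_F,\qquad z=\|(I-\Pi)H\Gamma_\perp\|_F,$$
so that $\|H\|_F^2=x^2+y^2+z^2$. We have
$$U(H)=k\Pi H+(I-\Pi)H\Gamma+(I-\Pi)H\Gamma_\perp.$$
Apply item 1 of Assumption 2.1 to the columns of the first term, and item 2 to the rows of the second. This gives $\|U(H)_\Omega\|_F\le kqy+\sqrt b\,x+z$.

Let $E=ky^2+x^2+z^2/(q\tau)$. Since $kq^2=q^2+q\tau$, Cauchy–Schwarz yields
$$\|U(H)_\Omega\|_F^2\le(kq^2+b+q\tau)E=\theta E.$$
Since $k-\kappa=1$, we also have
$$\|U(H)\|_F^2-\|W(H)\|_F^2=(k+\kappa)y^2+x^2+z^2.$$
Finally, the definition of $J$ gives
$$\Psi_2(H)\ge\frac{z^2}{q\tau}-\kappa y^2-\frac\gamma4\|H\|_F^2.$$
Together these give $\Psi(H)\ge(1-2\theta)E-\frac\gamma4\|H\|_F^2$. As $k\ge1$ and $q\tau<1$, we have $E\ge\|H\|_F^2$. ∎

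### C. Proof of Lemma 6.2

*Step 1: one entry.* The polynomial $p_{it}$ is nonnegative and convex. It has three further properties.

(a) If $h=e$, then $p_{it}(H)=u^2+c_{uu}$. This is immediate from (2).

(b) $\mathbb Ep_{it}(F)\le(1+\eta)c_{uu}+\mathbb EW(F)_{it}^2$.

To see this, assume $D>0$, since otherwise the left side is zero. Put $D_0=D-e^2=c_{hh}+\eta c_{uu}$. Expand the two squares and use $\mathbb E(F_{it}-e)^2\le D$. This gives
$$\mathbb Ep_{it}(F)\le c_{uu}-\frac{c_{hu}^2}D+c_{uu}\Big(1-\frac{e^2}D\Big)=c_{uu}+\frac{c_{uu}D_0-c_{hu}^2}D.$$
Since $(D_0-c_{hu})^2\ge0$ and $W(F)=U(F)-F$,
$$c_{uu}D_0-c_{hu}^2\le D_0(c_{uu}-2c_{hu}+D_0)=D_0\big(\mathbb EW(F)_{it}^2+\eta c_{uu}\big).$$
Now use $D_0\le D$.

(c) The degree-two part of $p_{it}$ is at most $2u^2+h^2/(2\eta)$.

Indeed, it is at most $2u^2+2(c_{hu}^2+c_{uu}e^2)h^2/D^2$. Now use $c_{hu}^2\le c_{uu}c_{hh}$ and $D^2\ge4\eta c_{uu}(c_{hh}+e^2)$.

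*Step 2: size of the coefficients.* By (c), the degree-two parts of $p$, $\Phi_1$ and $\Phi_2$ have operator norm at most $C$. Since $p\ge0$, it follows that $\|\nabla p(0)\|_F^2\le Cp(0)$. Convexity and (b) give $p(0)\le\mathbb Ep(F)\le C\operatorname{tr}\mathcal C$. Also, $\omega G=\nabla p(0)+JMZ$ and $MZ=H_*Z+LZ$. Hence
$$\|\nabla p(0)\|_F^2\le C\operatorname{tr}\mathcal C,\qquad\|\omega G\|_F^2\le C\big(\operatorname{tr}\mathcal C+\|H_*\|_F^2+\|LZ\|_F^2\big).\tag{4}$$

*Step 3: the outlier term.* Let $H_0=H_*-V$. Outside $\Omega$ we have $H_0=M-Y$. Using (a) there, and nonnegativity on $\Omega$, gives
$$p(H_0)\ge\|U(H_0)_{\Omega^c}\|_F^2+\mathbb E\|U(F)_{\Omega^c}\|_F^2.$$
Therefore $-\Phi_1(H_0)\ge\Psi_1(H_0)+2\mathbb E\|U(F)_{\Omega^c}\|_F^2$. By (b),
$$\mathbb E\Phi_1(F)\ge-(1+2\eta)\mathbb E\|U(F)\|_F^2-\mathbb E\|W(F)\|_F^2.$$
Add these two bounds, and use $2\eta\,\mathbb E\|U(F)\|_F^2\le2\eta k^2\operatorname{tr}\mathcal C=\frac\gamma4\operatorname{tr}\mathcal C$. We obtain
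$$\mathbb E\Phi_1(F)-\Phi_1(H_0)\ge\Psi_1(H_0)+\mathbb E\Psi_1(F)-\tfrac\gamma4\operatorname{tr}\mathcal C.\tag{5}$$
By Step 2, the values of $\Phi_1+\Psi_1$ at $H_0$ and at $H_*$ differ by at most
$$C\|V\|_F\big(\sqrt{\operatorname{tr}\mathcal C}+\|H_*\|_F+\|V\|_F\big)\le\tfrac\gamma4\big(\|H_*\|_F^2+\operatorname{tr}\mathcal C\big)+C\|V\|_F^2.\tag{6}$$

*Step 4: the subspace term.* The projector $Z$ maximizes $\operatorname{tr}(ZS)$ among orthogonal projectors. Also $M\Gamma_\perp=H_*\Gamma_\perp$. So
$$\mathbb E\Phi_2(F)=\operatorname{tr}(ZS)\ge\operatorname{tr}(\Gamma_\perp S)=\Psi_2(H_*)+\mathbb E\Psi_2(F).$$
By item 3 of Assumption 2.1, every $\ell$ in the column space of $L$ satisfies $\|(I-\Pi)\ell\|\le\tau\|\Pi\ell\|$. Hence $\ell'J\ell\le-\frac\gamma4\|\ell\|^2$. Applying this to the columns of $LZ$ gives $\Phi_2(H_*)\le-\frac\gamma4\|LZ\|_F^2$. Thus
$$\mathbb E\Phi_2(F)-\Phi_2(H_*)\ge\Psi_2(H_*)+\mathbb E\Psi_2(F)+\tfrac\gamma4\|LZ\|_F^2.\tag{7}$$

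*Step 5: conclusion.* Combine (5)–(7), and apply Lemma 6.1 to both $H_*$ and $F$:
$$\omega\big(\mathbb E\Phi(F)-\Phi(H_*)\big)\ge\tfrac\gamma4\big(\|H_*\|_F^2+\operatorname{tr}\mathcal C+\|LZ\|_F^2\big)-C\|V\|_F^2.$$
The bracket on the left equals $\operatorname{tr}(\mathcal{BC})+2\langle G,H_*\rangle-\langle H_*,\mathcal BH_*\rangle$. Choose $\omega$ larger than the last constant $C$, and large enough that $\|\mathcal B\|\le1$. By (4), inequality (3) then holds for a small enough $\sigma$. ∎

### D. Proof of Lemma 6.3

We use the Golden–Thompson inequality, $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$. Together with $e^{-\sigma\mathcal B_m}\preceq I-\sigma\mathcal B_m+\sigma^2I$, it gives
$$\sigma\operatorname{tr}\mathcal C_m-\operatorname{tr}(\mathcal B_m\mathcal C_m)\ge(\operatorname{tr}\mathcal C_{m+1}-\operatorname{tr}\mathcal C_m)/\sigma.$$
Let $s=\|H_*\|_F^2$. Average the weakened form of (3) over $m$, and note that $\operatorname{tr}\mathcal C_1=\delta^2$:
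$$2\langle\bar G,H_*\rangle\ge\frac{\sigma\sum_m\langle H_*,\mathcal B_mH_*\rangle+\operatorname{tr}\mathcal C_{K+1}-\delta^2}{\sigma K}+\sigma s+\sigma\|\bar G\|_F^2-\|V\|_F^2.$$

Suppose $s>0$, and write the first term of the numerator as $\xi s$. Then $\mathcal C_{K+1}$ has an eigenvalue of at least $\zeta e^{-\xi}$. Minimizing over $\xi$ and using the choice of $K$ gives
$$\xi s+\zeta e^{-\xi}\ge-s\log(s/\zeta)\ge-s\,\sigma^2K/2.$$
If $s=0$, the first two terms of the numerator are nonnegative, so the same bound applies. Since $K\ge2/\sigma^2$, we conclude that
$$2\langle\bar G,H_*\rangle\ge\tfrac\sigma2s+\sigma\|\bar G\|_F^2-\|V\|_F^2-\tfrac\sigma2\delta^2.$$
Substitute this into $\|H_*-\sigma\bar G\|_F^2=s-2\sigma\langle\bar G,H_*\rangle+\sigma^2\|\bar G\|_F^2$. ∎

### E. Proof of Theorem 2.2

Item 2 of Assumption 2.1 gives $\|L_\Omega\|_F^2\le\frac12\|L\|_F^2$. Hence
$$\|L\|_F\le\sqrt2\,\|L_{\Omega^c}\|_F\le\sqrt2\,(\|Y\|_F+\|V\|_F).$$
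If $\|V\|_F\ge\|Y\|_F$, then $\|\hat L-L\|_F\le3\|Y\|_F+\|L\|_F\le6\|V\|_F$.

Otherwise $L$ lies in the ball used by Algorithm 1. Projection onto the ball then cannot increase the error, and $\|H_*\|_F\le6\|Y\|_F$ throughout. By Lemmas 6.2 and 6.3,
$$\|\hat L-L\|_F^2\le36\|Y\|_F^2e^{-\sigma^2K/2}+\delta^2+\frac2\sigma\|V\|_F^2\le2\delta^2+\frac2\sigma\|V\|_F^2.$$
The algorithm makes $K^2\le C\Lambda_0^2$ calls to Test, each of polynomial cost. The faster implementation is given in Appendix A. ∎

**Corollary 6.4** (One frame). *Let $y=\ell+x+v$, where $\operatorname{supp}(x)\subseteq\mathcal T$ and $\|I_{\mathcal T}'\hat P\|\le q$. Let $\hat P$ have $r$ columns. In time $\tilde O(nr^2)$ one can find $\hat\ell$ with*
$$\|\hat\ell-\ell\|\le2\delta+C\big(\|(I-\Pi)\ell\|+\|v\|\big).$$

*Proof.* Run Algorithm 1 with $\alpha=1$, $\kappa=0$ and $J=0$, restricting $M$, $\mathcal C$, $G$ and $\mathcal B$ to the span of $\hat P$. The target is $\Pi\ell$ and the noise is $(I-\Pi)\ell+v$. On this span,
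$$\Psi(H)=\|H\|^2-2\|I_{\mathcal T}'H\|^2\ge(1-2q^2)\|H\|^2\ge\gamma\|H\|^2.$$
This replaces Lemma 6.1. It also shows that at most half the energy of the target lies on $\mathcal T$. Step 4 and the terms in $LZ$ drop out of Lemma 6.2, and $\operatorname{tr}\mathcal C_1\le\delta^2$. The rest of the proof is unchanged. ∎

### F. Proof of Theorem 3.3

Call a window *pure* if it lies within one segment. Segments have length at least $3\alpha$. So one of any two consecutive windows is pure, and segment $j$ contains two consecutive pure windows that end before $t_j+3\alpha$.

*The probabilistic step.* Condition on the supports, and put $z_t=\Lambda^{-1/2}a_t$. Then $\mathbb E[z_tz_t']=I$ and $\|z_t\|^2\le\mu fr$. For a fixed subset $\mathcal S$ of a window and $\xi\le1$, Bernstein gives
$$\Pr\Big(\Big\|\sum_{t\in\mathcal S}(z_tz_t'-I)\Big\|>\xi\alpha\Big)\le2r\exp\Big(-\frac{\xi^2\alpha}{3\mu fr}\Big).$$
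Take $\xi=c_0/4$. Apply the bound to each whole window and to its $n$ sets $\mathcal S_i$.

Let $A$ have columns $z_t$, for $t$ in a pure window. Then $Q=A'(AA')^{-1/2}$ is a basis for the row space of that window's matrix $L$. So, except with probability $dn^{-11}$, every pure window satisfies
$$\max_i\|I_{\mathcal S_i}'Q\|^2\le\frac{b+\xi}{1-\xi}\le b+c_0,\qquad\sigma_r(L)^2\ge\frac{\alpha\lambda^-}2.\tag{8}$$
The randomized calls to Algorithm 1 add at most $dn^{-11}$ to the failure probability. The rest of the proof is deterministic.

*One pure window.* Suppose window $m$ lies in segment $j$, and the reference is within $\varepsilon\le c_0$ of $P_{j-1}$ or of $P_j$. Then
$$\|I_{\mathcal T_t}'\hat P\|\le q+\varepsilon,\qquad\mathrm{SE}(\hat P,P_j)\le\Delta+\varepsilon.$$
By (8), Theorem 2.2 applies with the enlarged parameters. Moreover,
$$\mathrm{SE}(\tilde P_m,P_j)\,\sigma_r(L)\le\|(I-\tilde P_m\tilde P_m')L\|\le\sigma_{r+1}(\hat L)+\|\hat L-L\|\le2\|\hat L-L\|_F.$$
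We have $\|V\|_F\le c\varepsilon\sqrt{\alpha\lambda^-}$ and $\delta\le c\varepsilon\sqrt{\lambda^-}$. For small enough $c$, this gives
$$\mathrm{SE}(\tilde P_m,P_j)\le\varepsilon/3.\tag{9}$$

*Induction.* Give the initial reference the label $-1$. On acceptance at window $m$, label the new reference by the segment of window $m$ if that window is pure, and by the segment of window $m-1$ otherwise. Labels never decrease, and never exceed the index of the current segment. We prove two claims together, by induction on time.

- A reference with label $j'$ is within $\varepsilon$ of $P_{j'}$.
- During segment $j$ the label is $j-1$ or $j$, and it becomes $j$ before time $t_j+3\alpha$.

Suppose both hold so far. Then (9) holds for every pure window up to and including the current one. An accepted estimate is within $2\varepsilon/3$ of the estimate from the pure window that supplies its label. This gives the first claim. By (9), the first two pure windows of segment $j$ agree to within $2\varepsilon/3$, so they trigger an acceptance with label $j$. This gives the second claim.

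Item 1 of the theorem follows from the two claims. Item 2 then follows from Corollary 6.4. For item 3, two references with the same label are within $2\varepsilon$ of each other. So an alarm can occur only when the label moves from $j-1$ to $j$. At that moment the references differ by at least $\mathrm{SE}_j-2\varepsilon$. ∎

## VII. Conclusions and Future Directions

A previous subspace estimate removes the dependence of outlier tolerance on rank, in columns as well as in rows. For the deterministic mini-batch problem with slow change, an efficient algorithm reaches the identifiability boundary $b+q^2=1/2$.

Several questions remain. We do not know whether the term $2q\tau$ is necessary. The examples in Theorem 2.3 are deterministic, so the statistical model may permit more. Our algorithm is slower than NORST by a factor of about $r$, its constants are large, and we have not tested it numerically. Finally, a subspace that moves at every frame is covered only by counting the motion as noise.

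## Appendix A. Time Complexity Derivation

We replace $\mathcal C=\mathcal C_m$ by the empirical second moment $\hat{\mathcal C}$ of $N$ independent Gaussian matrices with covariance $\mathcal C$. Lemma 6.2 holds for $\hat{\mathcal C}$. It implies the weakened form of (3) for $\mathcal C$ provided that
$$|\operatorname{tr}\mathcal B(\hat{\mathcal C}-\mathcal C)|\le\tfrac\sigma2\operatorname{tr}\mathcal C,\qquad\operatorname{tr}\hat{\mathcal C}\ge\tfrac34\operatorname{tr}\mathcal C.\tag{10}$$
Since $\mathcal B$ depends on the samples, we need a bound that is uniform in $\mathcal B$.

The form $\langle H,\mathcal BH\rangle$ equals $\operatorname{tr}(ZH'JH)/\omega$ plus a sum of quadratic forms in the pairs $(H_{it},(\Pi H)_{it})$. By property (c), these forms have coefficients bounded by $C$. The identity operator also has this structure. Let $\Sigma_{it}$ be the $2\times2$ covariance of the pair under $\mathcal C$, so that $\sum_{i,t}\operatorname{tr}\Sigma_{it}\le2\operatorname{tr}\mathcal C$. Use hats for empirical quantities. Since $\|Z\|_F\le\sqrt\alpha$, every such $\mathcal B$ satisfies
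$$|\operatorname{tr}\mathcal B(\hat{\mathcal C}-\mathcal C)|\le C\sum_{i,t}\|\hat\Sigma_{it}-\Sigma_{it}\|_F+\sqrt\alpha\,\|\hat S-S\|_F.\tag{11}$$

A centered Gaussian vector $g$ has $\mathbb E\|g\|^4\le3(\mathbb E\|g\|^2)^2$. So $\|\hat\Sigma_{it}-\Sigma_{it}\|_F$ has $L^2$ norm at most $\sqrt{3/N}\operatorname{tr}\Sigma_{it}$, and $\|\hat S-S\|_F$ has $L^2$ norm at most $C\operatorname{tr}\mathcal C/\sqrt N$.

For $s\ge2$, the $L^s$ norm of a degree-two Gaussian polynomial is at most $s-1$ times its $L^2$ norm [19]. Apply this to each matrix entry and use Minkowski's inequality. The right side of (11) then has $L^s$ norm at most $Cs\sqrt{\alpha/N}\operatorname{tr}\mathcal C$. Take $s=\log(K^2n^{11})$ and $N=C\alpha s^2$. By Markov's inequality, the right side of (11) is at most $\frac\sigma4\operatorname{tr}\mathcal C$ in all $K^2$ calls, with probability at least $1-n^{-11}$.

To draw a sample, apply $\sqrt\zeta\exp(-\frac\sigma2\sum_{l<m}\mathcal B_l)$ to a standard Gaussian matrix. The exponent has norm at most $K$. On $[-K,K]$, the Taylor polynomial of degree $CK$ approximates $e^x$ with relative error $\sigma/100$. Using it changes the sampled covariance by at most $\frac\sigma{40}\operatorname{tr}\mathcal C$ in trace norm, so (10) still holds.

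The sum $\sum_l\mathcal B_l$ is stored as $n\alpha$ forms of size $2\times2$ and one $\alpha\times\alpha$ matrix. Applying it costs $O(n\alpha^2)$. Samples are processed one at a time, which gives the memory bound. The total time is at most $CK^2\cdot N\cdot K\cdot n\alpha^2\le Cn\alpha^3\Lambda_0^5$. ∎

## Appendix B. Proofs of the Lower Bounds

*Proof of Theorem 2.3.* Choose a power of two $N$ and an integer $0<m<N$ with
$$\frac m{2N}\le q^2,\qquad\frac{N-m}{2N}<b.$$
Let $[O_1\ O_2]$ be a normalized $N\times N$ Hadamard matrix, where $O_1$ has $m$ columns. For $s\ge0$, set
$$A_s=\begin{bmatrix}sI&O_1\\O_2'&0\end{bmatrix}=\begin{bmatrix}O_1&sO_2\\0&I\end{bmatrix}\begin{bmatrix}sO_1'&I\\O_2'&0\end{bmatrix},\qquad L_s=A_s\otimes\begin{bmatrix}1&1\\1&1\end{bmatrix}.$$
The left factor of $A_s$ has orthogonal columns, and the right factor has orthogonal rows. So $L_s$ has rank $N$ for all $s$.

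Let $\hat P$ be a basis for the column space of $L_0$. The factorization gives three facts.

- The first $2N$ rows of $\hat P$ have squared norm $m/(2N)$.
- The first $2N$ rows of a basis for the row space of $L_s$ have squared norm at most $(N-m)/(2N)+s^2$.
- The column space of $L_s$ is within subspace error $s$ of $\hat P$.

The difference $L_s-L_0$ equals $s$ on $N$ diagonal blocks of size $2\times2$, and vanishes elsewhere. Let $\Omega$ consist of the diagonal entries of these blocks, and $\tilde\Omega$ of their off-diagonal entries. Each set meets every row and column at most once. Then
$$Y:=L_0+s\mathbf 1_\Omega=L_s-s\mathbf 1_{\tilde\Omega}.$$
For small $s>0$, both decompositions satisfy Assumption 2.1. ∎

*Proof of Proposition 3.5.* Take $N$ to be a cube divisible by three, and split the vertices into two halves. Let $\mathcal K$ be the selected vertices in the first half. With high probability $|\mathcal K|=(1+o(1))N^{1/3}$. Condition on such a set $\mathcal K$.

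For each vertex $t$ of the second half, take its adjacency vector into the first half and multiply it by an independent random sign $\xi_t$. The result equals
$$\xi_t\mathbf 1\{t\text{ selected}\}\,\mathbf 1_{\mathcal K}+x_t.$$
Here $x_t$ is supported on the neighborhood $\mathcal T_t$ of $t$ before planting, which is independent of the selection and the signs. The coefficient of the unit vector $\mathbf 1_{\mathcal K}/\sqrt{|\mathcal K|}$ has square at most $|\mathcal K|$ and variance $(1+o(1))N^{-1/3}$.

Append $N$ uncorrupted coordinates, split into $N^{2/3}$ blocks of size $N^{1/3}$. Give the normalized indicator of each block an independent coefficient $\pm N^{-1/6}$ in every frame. Now $n=2N$, $d=N$ and $r=N^{2/3}+1$. The subspace is $O(1)$-incoherent, and Assumption 3.1 holds with $\mu,f=O(1)$. Take $\alpha=N/3$, which exceeds $C\mu fr\log n$ for large $N$.

By Chernoff bounds, with high probability $|\mathcal T_t\cap\mathcal K|\le0.11|\mathcal K|$ for every $t$, and every row fraction is at most $0.11$. So the instance has the stated parameters.

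An estimate with subspace error $1/(3n)$ gives the diagonal of the true projector to within $1/(3n)$. On the first $N$ coordinates, this diagonal is $1/|\mathcal K|\ge1/n$ on $\mathcal K$ and zero elsewhere. Thresholding reveals $\mathcal K$. With high probability, the common neighbors of $\mathcal K$ in the second half are exactly the other selected vertices. This contradicts the conjecture. ∎
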